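# Level of pessimism and scalarization in robust multiobjective optimization: exact convexity thresholds with application to mean-variance portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hurwicz criterion gives weight $p$ to the worst case of an uncertain objective and weight $1-p$ to its best case. The resulting multiobjective problem is in general nonconvex. We consider objectives $F(x,ux)$, with $F$ convex and $u$ an uncertain matrix, and study the least $p$ that makes the criterion convex for every $F$. For compact convex uncertainty sets with nonempty interior this threshold is at least $1/2$. We characterize the sets for which it equals $1/2$ and those for which it is less than $1$. We compute it for sets with a twice continuously differentiable support function and for interval uncertainty. In the interval case it also separates polynomially solvable polyhedral problems from NP-hard ones. Linear scalarization is complete at and above the threshold, and fails for some objectives below it. For convex law-invariant risks of linear portfolios, bounded on bounded sets, and Wasserstein balls without support constraints, every $p\ge 1/2$ gives a convex problem. Finally, the long-only mean-variance problem with ellipsoidal uncertainty is convex when both levels of pessimism are at least $1/2$, and NP-hard otherwise.

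**Keywords** Multiobjective optimization · Robust optimization · Hurwicz criterion · Portfolio optimization

## 1 Introduction

When the data of a decision problem are only known to lie in a set, robust optimization replaces each objective by its worst-case value (Ben-Tal et al., 2009). The approach owes much of its success to the fact that a maximum of convex functions is convex. In multiobjective problems this makes linear scalarization complete (Kuroiwa & Lee, 2012) and keeps robust portfolio selection tractable (Fliege & Werner, 2014). It also underlies the sensitivity estimates of Crespi et al. (2018) and Rocca (2022).

Few decision makers are entirely pessimistic. Hurwicz (1951) proposed to weight the worst case by a level of pessimism $p$ and the best case by $1-p$. Under the name of $\alpha$-maxmin, this is now a standard model of attitude to ambiguity [see e.g. Ghirardato et al. (2004)]. Rocca (2022) leaves two directions open: the multiobjective problem with a level of pessimism for each objective, and the extension to ambiguous probability distributions.

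The obstacle in the first direction is that a minimum of convex functions need not be convex. Beissner and Werner (2023) accordingly treat $\alpha$-maxmin problems by quasidifferential calculus, and Jiang and Xie (2024) study the nonconvex best-case problem. Convexity is elementary if the objective is affine in the parameter and the uncertainty set is centrally symmetric. For $p\geq 1/2$ the criterion is then the worst case over the set shrunk by the factor $2p-1$. A related concavity result for portfolio choice near a reference distribution is due to Anthropelos and Schneider (2024). The shrinking argument fails when the objective is nonlinear in the data or the set is not symmetric.

In this paper we ask how much optimism is compatible with convexity. For objectives $F(x,ux)$, with $F$ convex and $u$ in a compact convex set $\mathcal U$ of matrices, the answer is a threshold $p^*(\mathcal U)$. To our knowledge it has not been determined before. Our results are the following.

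- Let $\mathcal U$ have nonempty interior. Then $p^*=1/2$ exactly when the sets $\{u^Tg:u\in\mathcal U\}$, $g\neq0$, are homothetic copies of one symmetric body. Moreover $p^*<1$ exactly when, for unit vectors $g$, they are Minkowski summands of one another up to a uniform factor. For a $C^2$ support function we give a formula for $p^*$ (Theorem 3.1).
- For interval uncertainty with positive widths, $p^*=\kappa/(1+\kappa)$, where $\kappa$ is the largest cross ratio of the widths. For polyhedral problems this is also the boundary of NP-hardness (Theorem 3.2).
- Scalarization and, under strong convexity, sensitivity estimates hold from the threshold upwards. Both can fail at every level below it (Sect. 4).
- For linear portfolios, Wasserstein balls without support constraints give convexity for $p\ge1/2$. A divergence ball large enough to discard one observation can destroy it for every $p<1$ (Sect. 5).
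- The mean-variance model of Fliege and Werner (2014) and Rocca (2022) has threshold $1/2$, although its set of covariance matrices need not be symmetric (Theorem 6.1).

Section 2 formulates the problem and Sect. 3 studies the threshold. Section 4 deals with scalarization and sensitivity, Sect. 5 with ambiguous distributions and Sect. 6 with mean-variance portfolios. Section 7 lists some questions that remain open.

## 2 Hurwicz multiobjective optimization: problem formulation

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm and $X\subseteq\mathbb R^n$ is nonempty, compact and convex. Given objectives $f_i(x,u_i)$, nonempty compact convex sets $\mathcal U_i$ and levels $p_i\in[0,1]$, we set

$$V_i^+(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad V_i^-(x)=\min_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad H_i=p_iV_i^++(1-p_i)V_i^- \tag{1}$$

and consider the problem

$$\min_{x\in X}\,(H_1(x),\dots,H_m(x)). \tag{HMP}$$

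For $p_i=1$ this is the usual robust counterpart. Efficient, weakly efficient and (Geoffrion) properly efficient solutions are understood as in Sawaragi et al. (1985). For a single objective we write $V^\pm$ and $H_p$.

**Remark 2.1** Convexity in $x$ and concavity in $u$ allow no optimism in general. If $f(x,u)=ux_1-u^2$ and $\mathcal U=[-1,1]$, then $H_p(x)=px_1^2/4-(1-p)(|x_1|+1)$ near $x_1=0$. This is not convex for any $p<1$.

In Sects. 3 and 4 we consider objectives of the form

$$f(x,u)=F(x,ux),\qquad u\in\mathcal U\subseteq\mathbb R^{k\times n},\qquad F:\mathbb R^n\times\mathbb R^k\to\mathbb R\ \text{ convex}. \tag{2}$$

For instance, if the rows of $u$ are the returns of $n$ assets in $k$ states, then $ux$ lists the returns of the portfolio $x$. Expected loss, variance, conditional value at risk and expected convex disutility are all of the form (2). The case $k=1$ includes a convex function plus an uncertain linear term.

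The functions $V^\pm$ are locally Lipschitz and $V^+$ is convex. For $p'\ge p$, the function $H_{p'}$ is a convex combination of $H_p$ and $V^+$. Hence the levels at which $H_p$ is convex form a closed interval containing $1$.

**Definition 2.1** The *convexity threshold* $p^*(\mathcal U)$ is the least $p\in[0,1]$ such that $H_p$ is convex on $\mathbb R^n$ for every objective (2).

Replacing $F(x,z)$ by $F(x,u^0x+\lambda z)$ shows that $p^*(u^0+\lambda\mathcal U)=p^*(\mathcal U)$ for $\lambda>0$. For $g\in\mathbb R^k$ we set

$$\varphi_g(x)=\max_{u\in\mathcal U}\langle g,ux\rangle,\qquad w_g=\varphi_g+\varphi_{-g}. \tag{3}$$

Thus $\varphi_g$ is the support function of $\mathcal U^Tg=\{u^Tg:u\in\mathcal U\}$, and $w_g(x)$ is the width of $\mathcal Ux=\{ux:u\in\mathcal U\}$ in the direction $g$. If $\mathcal U$ has nonempty interior, $w_g$ is a norm for every $g\neq0$.

We will use the following elementary criterion.

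**Lemma 2.1** *Let $H:\mathbb R^n\to\mathbb R$ be continuous. Assume that for every $x\ne0$ and every $y$ there is a $C^2$ function $\eta$ with $\eta(s)\le H(x+sy)$ near $s=0$, $\eta(0)=H(x)$ and $\eta''(0)\ge0$. Then $H$ is convex. In particular, $H$ is convex if at every $x\neq 0$ it is locally touched from below by a convex function.*

**Proof** Restrict $H$ to a segment that misses the origin, add $\varepsilon s^2$ and subtract the chord. An interior maximum would be a local maximum of a $C^2$ function with positive second derivative, which is impossible. Letting $\varepsilon\downarrow0$, we see that $H$ lies below its chord. Since $n\ge2$, such segments are dense. For the last statement, take an affine support of the convex function. □

## 3 Hurwicz multiobjective optimization: the convexity threshold

The first lemma says that a convex objective is at least as steep at its worst case as at its best case, when steepness is measured by width.

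**Lemma 3.1** *For every objective (2) and every $x^0$ there exist $g,h\in\mathbb R^k$, a maximizer $z^-$ of $\langle h,\cdot\rangle$ over $\mathcal Ux^0$ and an affine function $\ell$ such that*

$$H_p\ \ge\ p\varphi_g-(1-p)\varphi_h+\ell,\quad\text{with equality at }x^0, \tag{4}$$

$$w_g(x^0)\ \ge\ \varphi_g(x^0)-\langle g,z^-\rangle\ \ge\ w_h(x^0). \tag{5}$$

**Proof** Let $z^+$ maximize and $z^-$ minimize $F(x^0,\cdot)$ over $\mathcal Ux^0$. Let $L^+$ be an affine minorant of $F$ that is exact at $(x^0,z^+)$, and let $g$ be its gradient in $z$.

By the optimality condition at $z^-$, the function $F(x^0,\cdot)$ has a subgradient $-h$ at $z^-$ such that $z^-$ maximizes $\langle h,\cdot\rangle$ over $\mathcal Ux^0$. Since $F$ is finite, $-h$ is the gradient in $z$ of an affine minorant $L^-$ of $F$ that is exact at $(x^0,z^-)$ (Rockafellar, 1970, Theorem 23.9).

We have $V^+(x)\ge\max_uL^+(x,ux)$ and $V^-(x)\ge\min_uL^-(x,ux)$, with equality at $x^0$. Up to affine functions, the right-hand sides are $\varphi_g$ and $-\varphi_h$. This gives (4). Moreover

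$$w_h(x^0)=\max_{z\in\mathcal Ux^0}L^-(x^0,z)-L^-(x^0,z^-)\le F(x^0,z^+)-F(x^0,z^-)\le\langle g,z^+-z^-\rangle,$$

and (5) follows. □

The second lemma is a converse, and it uses objectives with only two affine pieces.

**Lemma 3.2** *Let $p\ge p^*(\mathcal U)$. Assume that $\varphi_g(x^0)-\langle g,z\rangle>w_h(x^0)$ for every maximizer $z$ of $\langle h,\cdot\rangle$ over $\mathcal Ux^0$. Then $p\varphi_g-(1-p)\varphi_h$ is convex near $x^0$.*

**Proof** By assumption there is a number $c$ such that, at $x=x^0$,

$$\varphi_g(x)+c>\varphi_{-h}(x)\qquad\text{and}\qquad\langle g,z\rangle+c<-\varphi_h(x)$$

for every maximizer $z$ of $\langle h,\cdot\rangle$ over $\mathcal Ux$. By compactness of $\mathcal U$, both inequalities persist for $x$ near $x^0$. Take $F(x,z)=\max\{\langle g,z\rangle+c,\,-\langle h,z\rangle\}$. Near $x^0$ the first inequality gives $V^+=\varphi_g+c$ and the second gives $V^-=-\varphi_h$. The claim follows because $H_p$ is convex. □

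We can now prove the main result.

**Theorem 3.1** *Let $\mathcal U\subseteq\mathbb R^{k\times n}$ be compact and convex, with nonempty interior.*

*(i) We have $p^*(\mathcal U)\ge1/2$. Equality holds if and only if there is a norm $N$ on $\mathbb R^n$ such that every $\varphi_g$ is the sum of a linear function and a multiple $M(g)N$ of $N$.*

*(ii) We have $p^*(\mathcal U)<1$ if and only if there is a constant $C$ such that $C\varphi_g-\varphi_h$ is convex for all unit vectors $g,h$.*

*(iii) Assume that $(g,x)\mapsto\varphi_g(x)$ is $C^2$ for $g\neq0$, $x\ne0$. Let $z(h,x)$ be the unique maximizer of $\langle h,\cdot\rangle$ over $\mathcal Ux$. Let $\kappa$ be the least constant such that, for all nonzero $g,h,x$,*

$$\big(\varphi_g(x)-\langle g,z(h,x)\rangle\big)\,\nabla^2\varphi_h(x)\ \preceq\ \kappa\,w_h(x)\,\nabla^2\varphi_g(x). \tag{6}$$

*Then $p^*(\mathcal U)=\kappa/(1+\kappa)$. If there is no such constant, then $p^*(\mathcal U)=1$.*

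**Proof** (i) For $F=\langle g,z\rangle$ we have $H_p(x)+H_p(-x)-2H_p(0)=(2p-1)w_g(x)$. Hence $p^*\ge1/2$.

If the functions $\varphi_g$ have the stated form, then $w_g=2M(g)N$. At $x^0\neq0$, inequality (5) gives $M(g)\ge M(h)$. The minorant (4) is therefore convex for $p=1/2$, and Lemma 2.1 gives $p^*=1/2$.

Conversely, let $p^*=1/2$. Taking $F=\pm\langle g,z\rangle$ shows that $\varphi_g-\varphi_{-g}$ is both convex and concave. So $\varphi_g-w_g/2$ is linear, and we must show that the norms $w_g$ are proportional. We claim that, for $g,h\ne0$,

$$w_g-w_h\ \text{ is convex near every } x^0\text{ with }w_g(x^0)>w_h(x^0). \tag{7}$$

Since $w_h=w_{-h}$, we may assume that the segment $[h,g]$ misses $0$. Put $g_j=h+(j/J)(g-h)$ for $j=0,\dots,J$. Among the minimizers of $\langle g_j,\cdot\rangle$ over $\mathcal Ux^0$, choose $z_j$ with the largest value of $\langle g-h,\cdot\rangle$. For every minimizer $z$ of $\langle g_{j-1},\cdot\rangle$,

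$$0\le\langle g_j,z-z_j\rangle\le\tfrac1J\langle g-h,z-z_j\rangle\le\tfrac1J\langle g-h,z_{j-1}-z_j\rangle=:\varepsilon_j .$$

Consequently $\varphi_{g_j}(x^0)-\langle g_j,z\rangle\ge w_{g_j}(x^0)-\varepsilon_j$. The sum of the $\varepsilon_j$ telescopes and is $O(1/J)$, while the numbers $w_{g_j}(x^0)$ are bounded away from zero. For large $J$, choose

$$t_j>\frac{w_{g_{j-1}}(x^0)}{w_{g_j}(x^0)-\varepsilon_j},\qquad j=1,\dots,J.$$

The product of the right-hand sides tends to $w_h(x^0)/w_g(x^0)<1$, so we can arrange that $T=t_1\cdots t_J<1$. Lemma 3.2, applied to the pair $(t_jg_j,-g_{j-1})$, shows that $t_jw_{g_j}-w_{g_{j-1}}$ is convex near $x^0$. Now (7) follows from the identity

$$w_g-w_h=(1-T)w_g+\sum_{j=1}^Jt_1\cdots t_{j-1}\,(t_jw_{g_j}-w_{g_{j-1}}).$$

By (7) and Lemma 2.1, the positive parts $(w_g-w_h)_+$ and $(w_h-w_g)_+$ are convex. They are also even and positively homogeneous, so they are seminorms. Their kernels are two subspaces whose union is $\mathbb R^n$, hence one of them is $\mathbb R^n$. Thus $w_g\le w_h$ everywhere or $w_g\ge w_h$ everywhere. Applying this to $tg$ for every $t>0$, we find that $w_h/w_g$ is constant.

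(ii) Choose $a,b$ with $0<a\le w_g(x)\le b$ for all unit vectors $g,x$. Suppose $C$ exists. At $x^0\neq0$, inequality (5) gives $b|g|\ge a|h|$. The minorant (4) is then convex whenever $p/(1-p)\ge Cb/a$, so $p^*<1$.

Conversely, let $p=p^*<1$ and put $C_0=2p/(1-p)$. Choose $\delta>0$ with $\delta\operatorname{diam}(\mathcal Ux)\le a/3$ for all unit $x$. Let $g,h,x$ be unit vectors with $|g-h|\le\delta$. If $z'$ maximizes and $z$ minimizes $\langle h,\cdot\rangle$ over $\mathcal Ux$, then

$$\varphi_g(x)-\langle g,z\rangle\ge\langle g,z'-z\rangle\ge w_h(x)-a/3\ge\tfrac23w_h(x).$$

By homogeneity, Lemma 3.2 applies to the pair $(2g,-h)$ at every $x\ne0$. Hence $C_0\varphi_g-\varphi_{-h}$ is convex. As a special case, $C_0\varphi_{-h}-\varphi_h$ is convex, and this settles $k=1$. Together the two facts show that $C_0^2\varphi_g-\varphi_h$ is convex. For $k\ge2$, any two unit vectors are joined by a bounded number of steps of length at most $\delta$, and the claim follows.

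(iii) Let $p^*\le p<1$ and put $d=\varphi_g(x)-\langle g,z(h,x)\rangle\geq0$. If $d>0$, Lemma 3.2 applies to $(tg,h)$ for every $t>w_h(x)/d$. It gives $pt\nabla^2\varphi_g(x)\succeq(1-p)\nabla^2\varphi_h(x)$. Hence (6) holds with the constant $p/(1-p)$. This is also true if $d=0$.

Conversely, let $p<1$ and assume (6) with the constant $p/(1-p)$. Take $g,h$ from Lemma 3.1 at $x^0\ne0$. If $h=0$, the minorant (4) is convex. Otherwise (5) gives $d\ge w_h(x^0)>0$ and $g\neq0$. By (6), the minorant has a positive semidefinite Hessian at $x^0$. Lemma 2.1 shows that $H_p$ is convex. □

**Remark 3.1** Theorem 3.1 separates the usual uncertainty sets.

(i) If $\mathcal U=-\mathcal U$, the condition in part (i) reads $\varphi_g(x)=M(g)N(x)$. It holds for balls of the Frobenius norm, of operator norms and of entrywise $\ell_q$ norms. This product property is familiar from robust regression (El Ghaoui & Lebret, 1997; Bertsimas & Copenhaver, 2018). The theorem shows that it is also necessary for the threshold $1/2$.

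(ii) Every ellipsoid with nonempty interior has $p^*<1$. Indeed, for unit $g,x$ the Hessians $\nabla^2\varphi_g(x)$ vanish on $x$, and on $x^\perp$ they are uniformly bounded and uniformly positive.

(iii) The budgeted set $\{u:\max|u_{jl}|\le1,\ \sum|u_{jl}|\le\Gamma\}$, with an integer $2\le\Gamma\le\min\{k,n\}$, has $p^*=1$. Near $x=e_1+\dots+e_\Gamma$ the function $\varphi_{e_1}$ is linear, while $\varphi_{e_1+\dots+e_\Gamma}=\Gamma\|\cdot\|_\infty$ is not.

Next we consider interval uncertainty, $\mathcal U=\{u:|u_{jl}|\le r_{jl}\}$ with all $r_{jl}>0$. We put

$$\kappa(r)=\max_{j,j',l,l'}\frac{r_{jl}\,r_{j'l'}}{r_{j'l}\,r_{jl'}}. \tag{8}$$

The logarithm of $\kappa(r)$ is the projective diameter of the matrix $r$ in the sense of Birkhoff (1957).

**Theorem 3.2** *(i) For interval uncertainty, $p^*(\mathcal U)=\kappa(r)/(1+\kappa(r))$.*

*(ii) Fix rational numbers $\kappa\ge1$ and $p\in[0,1]$. Consider the problem of computing $\min_XH_p$ to within $\varepsilon$. The input, rational and in binary, consists of $\varepsilon$, the inequalities of a polytope $X$, positive widths with $\kappa(r)\le\kappa$, and a list of affine functions whose maximum is $F$. The problem is solvable in polynomial time if $p\ge\kappa/(1+\kappa)$, and it is NP-hard otherwise.*

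**Proof** (i) Write $\kappa=\kappa(r)$. We have $\varphi_g(x)=\sum_lc_l(g)|x_l|$ with $c_l(g)=\sum_j|g_j|r_{jl}$. Expanding the products and using (8) gives

$$c_l(h)c_{l'}(g)\le\kappa\,c_l(g)c_{l'}(h).$$

Take $g,h$ from Lemma 3.1 at $x^0\ne0$. By (5), $c_{l'}(g)\ge c_{l'}(h)$ for some $l'$. Hence $c_l(h)\le\kappa c_l(g)$ for all $l$, and the minorant (4) is convex for $p\ge\kappa/(1+\kappa)$.

For the converse we may assume $\kappa>1$, by Theorem 3.1(i). The maximum in (8) is then attained with $j\ne j'$ and $l\ne l'$. Put $N_j=\varphi_{e_j}$ and $F=\max\{tz_{j'}/r_{j'l'},\,z_j/r_{jl'}\}$ with $t>1$. Near $e_{l'}$ we have $V^+=tN_{j'}/r_{j'l'}$ and $V^-=-N_j/r_{jl'}$. The coefficient of $|x_l|$ in $H_p$ has the sign of $pt-(1-p)\kappa$. It is negative if $p<\kappa/(1+\kappa)$ and $t$ is close to $1$.

(ii) The value $V^+(x)$ is explicit and $V^-(x)$ is the value of a linear program. If $H_p$ is convex, the ellipsoid method with a value oracle, applied in the affine hull of $X$, minimizes it in polynomial time (Grötschel et al., 1988, Sect. 4.3).

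For hardness we use the classical reduction from PARTITION to concave minimization [cf. Sahni (1974)]. PARTITION asks whether positive integers $a_1,\dots,a_d$ admit signs with $\sum\pm a_l=0$. Let $P=\{x\in[-1,1]^d:\langle a,x\rangle=0\}$. If the signs exist, then $\max_P\|x\|_1=d$. Otherwise the maximum is at most $d-1/\max_l a_l$. Indeed, a vertex of $P$ has at most one coordinate $x_l\neq\pm1$, and this coordinate is a multiple of $1/a_l$.

If $p<1/2$, take $k=1$, unit widths and $F=z$. Then $H_p=(2p-1)\|x\|_1$.

If $p\ge1/2$, fix a rational $\kappa'$ with $p/(1-p)<\kappa'<\kappa$. Add a coordinate $x_0=1$, take $F=\max\{z_1,z_2\}$, and take the two rows of widths

$$(R\kappa/\kappa',1,\dots,1),\qquad(R,\kappa',\dots,\kappa'),\qquad R=\frac{\kappa' d}{\kappa/\kappa'-1}.$$

Then $\kappa(r)=\kappa$ and $N_1\ge N_2$ on $\{1\}\times P$. Hence $H_p=pN_1-(1-p)N_2$, which is a constant plus $(p-(1-p)\kappa')\|x\|_1$. In both cases, minimizing $H_p$ means maximizing $\|x\|_1$ over $P$. □

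## 4 Hurwicz multiobjective optimization: scalarization and sensitivity to uncertainty

In this section $f_i(x,u_i)=F_i(x,u_ix)$ with $F_i$ convex.

### 4.1 Scalarization and optimality conditions

**Theorem 4.1** *Assume $p_i\ge p^*(\mathcal U_i)$ for $i=1,\dots,m$.*

*(i) A point $x^0\in X$ is weakly efficient for (HMP) if and only if it minimizes $\sum_i\beta_iH_i$ over $X$ for some $\beta_i\ge0$, not all zero. It is properly efficient if and only if this holds with all $\beta_i>0$.*

*(ii) Let the functions $F_i$ be differentiable and let $\beta_i\ge0$. Then $x^0$ minimizes $\sum_i\beta_iH_i$ over $X$ if and only if, for every choice of $v_i\in\mathcal U_i$ with $f_i(x^0,v_i)=V_i^-(x^0)$, it minimizes over $X$ the convex function*

$$\sum_{i=1}^m\beta_i\big[p_iV_i^+(x)+(1-p_i)f_i(x,v_i)\big]. \tag{9}$$

**Proof** Since the $H_i$ are convex, (i) is the classical scalarization theorem [see e.g. Sawaragi et al. (1985)].

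Function (9) majorizes $\sum_i\beta_iH_i$ and agrees with it at $x^0$. This gives necessity in (ii). For sufficiency, fix $x\in X$. By Danskin's theorem, the derivative of $V_i^-$ at $x^0$ in the direction $x-x^0$ equals that of $f_i(\cdot,v_i)$ for some admissible $v_i$. So $\sum_i\beta_iH_i$ has a nonnegative derivative in this direction, and convexity concludes the proof. □

The level $p^*$ cannot be lowered.

**Theorem 4.2** *Let $p<p^*(\mathcal U)$. There exist a segment $X$, an affine function $t$, a number $\sigma>0$ and a function $F$, with $F-\frac\sigma2|x|^2$ convex, such that the following hold at level $p$.*

*(i) For large $L$, every point of $X$ is properly efficient for (HMP) with the two objectives $F+Lt$ and $F-Lt$. Only the endpoints of $X$ are found by linear scalarization.*

*(ii) For every $\varepsilon>0$, the Hurwicz minimizers of $F+\varepsilon t$ and $F-\varepsilon t$ are opposite endpoints of $X$.*

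**Proof** Take $F$ with $H_p$ nonconvex. Adding $\frac\sigma2|x|^2$ with small $\sigma$ keeps it nonconvex. There is then a segment $X$ in whose relative interior $H_p$ lies strictly above its chord. After subtracting an affine function of $x$ from $F$, the function $H_p$ vanishes at the endpoints and is positive between them. Let $t$ take the values $0$ and $1$ at the endpoints.

For every real $c$, the function $H_p+ct$ is minimized only at endpoints. This gives (ii) and the second claim in (i). If $L$ exceeds the Lipschitz constant of $H_p$ with respect to $t$, then $H_p+Lt$ increases and $H_p-Lt$ decreases along $X$. Their slopes are bounded and bounded away from zero, so every point is properly efficient. □

### 4.2 Sensitivity of optimal solutions

As in Crespi et al. (2018), we fix nominal values $u_i^0\in\mathcal U_i$ and consider the sets $\mathcal W_i^\lambda=(1-\lambda)u_i^0+\lambda\mathcal U_i$ for $\lambda\in[0,1]$. Let $\mathrm{Eff}(\lambda,p)$ be the efficient set of (HMP) with these sets and levels $p=(p_1,\dots,p_m)$. Choose $L$ and $D$ such that, for all $i$ and $x\in X$, the function $F_i(x,\cdot)$ is $L$-Lipschitz on $\mathcal U_ix$ and $\operatorname{diam}(\mathcal U_ix)\le D$.

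**Corollary 4.1** *Assume that the functions $F_i-\frac\sigma2|x|^2$ are convex for some $\sigma>0$, and that $p_i,p_i'\ge p^*(\mathcal U_i)$. Then the Hausdorff distance between $\mathrm{Eff}(\lambda,p)$ and $\mathrm{Eff}(\lambda',p')$ is at most*

$$\Big(\frac{2LD}{\sigma}\big(|\lambda-\lambda'|+\max_i|p_i-p_i'|\big)\Big)^{1/2}. \tag{10}$$

**Proof** The threshold does not depend on $\lambda>0$, and $\lambda=0$ gives the nominal problem. So the objectives of both problems are $\sigma$-strongly convex. Each efficient set therefore consists of the unique minimizers of the weighted sums with $\beta_i\ge0$ and $\sum_i\beta_i=1$.

Corresponding objectives differ on $X$ by at most $\delta=LD(|\lambda-\lambda'|+\max_i|p_i-p_i'|)$. Let $x,x'$ be the two minimizers for the same weights. Adding their quadratic growth inequalities gives $\sigma|x-x'|^2\le2\delta$. □

The proof applies to any uniformly small change of the objectives. By Theorem 4.2(ii), no estimate of this generality holds below the threshold.

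## 5 Hurwicz multiobjective optimization: ambiguous distributions

Let the vector $\xi\in\mathbb R^n$ of asset returns have an unknown law, so that a portfolio $x$ has loss $-\langle x,\xi\rangle$. Fix $q\in[1,\infty)$ and a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We work on a probability space carrying a nominal vector $\xi^0\in L^q$ and an independent uniform variable.

Every coupling with $\xi^0$ can be realized on this space. Hence the Wasserstein ball of order $q$ and radius $r>0$, taken among all laws on $\mathbb R^n$, consists of the laws of $\xi^0+\zeta$ with $\mathbb E\|\zeta\|^q\le r^q$.

Let $\mathcal R:L^q\to\mathbb R$ be convex, law invariant and bounded on bounded sets. Define $H_p$ as in (1), using the supremum and the infimum of $\mathcal R(-\langle x,\xi\rangle)$ over the ball. For $b\ge0$ put

$$G^+(x,b)=\sup_{\|Z\|_{L^q}\le b}\mathcal R(Z-\langle x,\xi^0\rangle),\qquad G^-(x,b)=\inf_{\|Z\|_{L^q}\le b}\mathcal R(Z-\langle x,\xi^0\rangle).$$

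**Theorem 5.1** *The functions $G^\pm$ are jointly convex. For $p\ge1/2$ the function $H_p$ is convex, and*

$$H_p(x)=\min_{b\ge r\|x\|_*}\big[pG^+(x,b)+(1-p)G^-(x,b)\big]. \tag{11}$$

*Hence Theorem 4.1(i) holds for any finite family of such objectives with levels $p_i\ge1/2$. For $p<1/2$ and $\mathcal R=\mathbb E$, the function $H_p$ is not convex on $\mathbb R^n$.*

**Proof** The variables $-\langle x,\zeta\rangle$ fill the ball of radius $r\|x\|_*$ in $L^q$, as one sees by taking $\zeta$ parallel to a vector that norms $x$. This reduction is well known [see Pflug et al. (2012), Wu et al. (2022)]. It gives $H_p(x)=G(x,r\|x\|_*)$, where $G=pG^++(1-p)G^-$.

The function $G^+$ is the supremum of the convex functions $\mathcal R(bZ-\langle x,\xi^0\rangle)$ over $\|Z\|_{L^q}\le1$. The function $G^-$ is a partial infimum of a convex function over the convex set $\{(x,b,Z):\|Z\|_{L^q}\le b\}$. So both are convex.

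For $Y=-\langle x,\xi^0\rangle$ we have $\mathcal R(Y+Z)+\mathcal R(Y-Z)\ge2\mathcal R(Y)$. Therefore $G^++G^-\ge2\mathcal R(Y)$, and $G(x,b)\ge G(x,0)$ when $p\ge1/2$. A convex function on $[0,\infty)$ that is minimal at $0$ is nondecreasing. This proves (11), which exhibits $H_p$ as a partial minimum of a convex function over a convex set.

For $\mathcal R=\mathbb E$ we have $H_p(x)=-\langle x,\mathbb E\xi^0\rangle+(2p-1)r\|x\|_*$, which gives the last claim. □

Divergence balls behave differently. Let $k\ge3$, and let $\psi:[0,\infty)\to\mathbb R$ be continuous and strictly convex with $\psi(1)=0$. Let $\mathcal Q$ be the set of probability vectors $\pi\in\mathbb R^k$ with $\frac1k\sum_j\psi(k\pi_j)\le r$.

**Proposition 5.1** *Assume that $(0,\frac1{k-1},\dots,\frac1{k-1})$ satisfies this inequality strictly. Then there is a market with two assets in which the Hurwicz expected loss over $\mathcal Q$ is nonconvex on long-only portfolios for every $p<1$.*

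**Proof** Let the assets have loss vectors $e_1\pm(e_2-e_3)$. A portfolio then has expected loss $\pi_1+s(\pi_2-\pi_3)$ with $|s|\le1$.

The maximizer of $\pi_1$ over $\mathcal Q$ is unique, because the midpoint of two maximizers would satisfy the constraint strictly and could be moved towards $e_1$. So $V^+$ is differentiable at $s=0$. On the other hand, $\mathcal Q$ contains vectors with $\pi_1=0$ and $\pi_2-\pi_3=\pm c$ for some $c>0$. Hence $V^-(0)=0$ and $V^-(s)\le-c|s|$. It follows that $H_p(s)+H_p(-s)<2H_p(0)$ for small $s\ne0$. □

For the Kullback–Leibler divergence the assumption is $r>\log\frac k{k-1}$.

## 6 Application to mean-variance portfolio optimization

Let $X=\{x\in\mathbb R^n:x\ge0,\ \sum_lx_l=1\}$, $f_1(x,\mu)=-\langle\mu,x\rangle$ and $f_2(x,\Sigma)=x^T\Sigma x$. The ellipsoidal model of Fliege and Werner (2014) and Rocca (2022) leads to the sets

$$\mathcal U_1=\{\mu:|\mu-\mu^0|\le r\},\qquad\mathcal U_2=\{\Sigma\succeq0:\|\Sigma-\Sigma^0\|\le\rho\}.$$

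Here $r,\rho>0$, $\Sigma^0\succeq0$, and matrices carry the Frobenius norm and inner product. With $v(x)=\min_{\Sigma\in\mathcal U_2}x^T\Sigma x$ we get

$$\begin{aligned}H_1(x)&=-\langle\mu^0,x\rangle+(2p_1-1)r|x|,\\ H_2(x)&=p_2\,x^T\Sigma^0x+(2p_2-1)\rho|x|^2+(1-p_2)\big(v(x)+\rho|x|^2\big).\end{aligned} \tag{12}$$

For $x\neq0$ we have

$$v(x)\ge x^T\Sigma^0x-\rho|x|^2,\quad\text{with equality if }\ \Sigma^0\succeq\rho\,xx^T/|x|^2. \tag{13}$$

If $\Sigma^0$ has an eigenvalue below $\rho$, the semidefinite cone cuts the ball and $v$ need not be quadratic. This case is not of the form (2) and requires its own argument.

**Lemma 6.1** *The function $v+\rho|\cdot|^2$ is convex on $\mathbb R^n$.*

**Proof** By Lemma 2.1 and homogeneity, it suffices to fix $|x|=1$ and $y$, and to find a smooth local minorant $\eta(s)$ of $v(x+sy)$ with $\eta(0)=v(x)$ and $\eta''(0)\ge-2\rho|y|^2$. If $v(x)=0$ we take $\eta=0$.

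Let $v(x)>0$ be attained at $S$. The ball constraint has a Lagrange multiplier by Slater's condition. The multiplier is positive, since the minimum over the whole cone is $0$. Hence $\|S-\Sigma^0\|=\rho$, and $S$ is the projection of $\Sigma^0-txx^T$ on the semidefinite cone for some $t>0$. The latter matrix has at most one negative eigenvalue, so there is a vector $z$ with

$$\Sigma^0=S+tM,\qquad M=xx^T-zz^T,\qquad Sz=0.$$

Put $\alpha=\langle x,z\rangle$ and $\nu=\|M\|=\rho/t$. From $0\le z^T\Sigma^0z=t(\alpha^2-|z|^4)$ we obtain

$$|z|^2\le|\alpha|\le|z|\le1,\qquad\nu^2=1-2\alpha^2+|z|^4\le1. \tag{14}$$

For a number $\gamma$ to be chosen, put $z_s=z+s(\alpha y+\gamma z)$ and $M_s=(x+sy)(x+sy)^T-z_sz_s^T$. Every $\Sigma\in\mathcal U_2$ satisfies $(x+sy)^T\Sigma(x+sy)\ge\langle\Sigma,M_s\rangle$. Therefore $v(x+sy)$ is at least

$$\eta(s):=\langle\Sigma^0,M_s\rangle-\rho\|M_s\|=\langle S,M_s\rangle-t\big(\nu\|M_s\|-\langle M,M_s\rangle\big),$$

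and $\eta(0)=v(x)$.

The second derivative of $\langle S,M_s\rangle$ is $2(1-\alpha^2)y^TSy\ge0$. The function $\nu\|\cdot\|-\langle M,\cdot\rangle$ has zero gradient at $M$, and its Hessian there is the projection on $M^\perp$. The derivative of $M_s$ at $0$ is $ey^T+ye^T-2\gamma zz^T$, where $e=x-\alpha z$. With the best choice of $\gamma$ we obtain $\eta''(0)\ge-t\Delta^2$, where $\Delta$ is the distance from $ey^T+ye^T$ to the span of $xx^T$ and $zz^T$. Since $t\nu^2\le\rho$, it remains to prove

$$\Delta^2\le2\nu^2|y|^2. \tag{15}$$

If $z=0$, then $\nu=1$ and $\Delta^2=2|y-\langle x,y\rangle x|^2$, so (15) holds. Otherwise $x$ and $z$ span a plane, because $Sz=0\ne Sx$. Write $y=y_1+y_2$, with $y_1$ in this plane and $y_2$ orthogonal to it. The two parts contribute orthogonally to $\Delta^2$.

The contribution of $y_2$ is $2|e|^2|y_2|^2$, and $|e|^2=1-2\alpha^2+\alpha^2|z|^2\le\nu^2$ by (14).

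For $y_1$, let $J$ be the rotation of the plane by a right angle. Among symmetric matrices on the plane, the orthogonal complement of $xx^T$ and $zz^T$ is spanned by $K=(Jx)(Jz)^T+(Jz)(Jx)^T$. With $\omega=\langle Jz,x\rangle$ we have

$$\omega^2=|z|^2-\alpha^2,\qquad\|K\|^2=2(|z|^2+\alpha^2),\qquad\langle K,ey_1^T+y_1e^T\rangle=2\omega\langle J(x+\alpha z),y_1\rangle.$$

Put $c=|\alpha|/|z|$. By (14), $|z|\le c$, and so $|x+\alpha z|\le1+|z|^2\le1+c^2$. The contribution of $y_1$ is thus at most

$$2\,\frac{1-c^2}{1+c^2}\,|x+\alpha z|^2|y_1|^2\le2(1-c^4)|y_1|^2.$$

Since $\nu^2=1-c^4+(c^2-|z|^2)^2$, inequality (15) follows. □

**Theorem 6.1** *(i) If $p_1,p_2\ge1/2$, then $H_1$ and $H_2$ are convex for all $\mu^0$ and $\Sigma^0\succeq0$. Weakly and properly efficient portfolios are then characterized by linear scalarization, as in Theorem 4.1(i).*

*(ii) Fix rational $r,\rho>0$ and $p_1,p_2\in[0,1]$ with $\min\{p_1,p_2\}<1/2$. Given rational $\mu^0$, $\Sigma^0\succ0$ and $y_1,y_2$, it is NP-hard to decide whether some $x\in X$ satisfies $H_1(x)\le y_1$ and $H_2(x)\le y_2$.*

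**Proof** Part (i) follows from (12) and Lemma 6.1. For (ii), take an instance $a_1,\dots,a_d$ of PARTITION and put $\mu^0=0$. We use assets with weights $x_l,x_l'$ for $l=1,\dots,d$, and we write $s(x)$ for the sum of all weights.

Assume first $p_1<1/2$. After appending zeros to the instance, $d$ is a perfect square. Let $Ax$ list the linear forms $x_l+x_l'-s(x)/d$ and $\sum_la_l(x_l-x_l')$. Put $\Sigma^0=\rho I+A^TA$. By (13), $H_2(x)=|Ax|^2+2p_2\rho|x|^2$.

Take $y_1=(2p_1-1)r/\sqrt d$ and $y_2=2p_2\rho/d$. The two inequalities force $|x|^2\ge1/d$ and $Ax=0$. Since then $x_l+x_l'=1/d$, this is possible only if $x_lx_l'=0$ for all $l$, and such a portfolio encodes a partition. Conversely, a partition gives a portfolio that attains $(y_1,y_2)$.

Assume now $p_2<1/2$, and put $\theta=1/2-p_2$ and $\varepsilon=\theta/4$. Add an asset with weight $x_0$. Let $Ax$ list the forms

$$x_0-(1-\varepsilon)s(x),\qquad x_l+x_l'-\varepsilon s(x)/d,\qquad\sum_la_l(x_l-x_l').$$

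Define $\Sigma^0$ by

$$x^T\Sigma^0x=\rho\big(B(x)+2\theta|x|^2\big),\qquad B(x)=4s(x)^2+4|Ax|^2+2\theta\sum_lx_lx_l'.$$

For every vector $\zeta$ we have

$$\zeta^T\Sigma^0\zeta\ge\rho\big(4s(\zeta)^2+4|A\zeta|^2+\theta|\zeta|^2\big), \tag{16}$$

so $\Sigma^0\succ0$. Take $y_1=r$, which imposes no restriction, and $y_2=4\rho$. By (13), $H_2\ge\rho B\ge4\rho$ on $X$. Moreover $B(x)=4$ exactly when $Ax=0$ and all $x_lx_l'=0$, that is, when $x$ encodes a partition.

For such an $x$ we have $x_0=1-\varepsilon$ and $|x-x_0e_0|\le\varepsilon$. Hence

$$\frac{\langle x,\zeta\rangle^2}{|x|^2}\le\Big(|\zeta_0|+\frac{\varepsilon}{1-\varepsilon}|\zeta|\Big)^2\le2\zeta_0^2+\theta|\zeta|^2\le4|A\zeta|^2+4s(\zeta)^2+\theta|\zeta|^2.$$

By (16), equality holds in (13), and $H_2(x)=4\rho$. So the target is attainable if and only if a partition exists. □

## 7 Concluding remarks

For objectives of the form (2), the amount of optimism compatible with convexity depends on the shape of the uncertainty set, and not on its size or position.

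Theorem 3.1 decides whether $p^*=1/2$ and whether $p^*<1$ for every compact convex set with nonempty interior. We have computed intermediate values only in the smooth case and for intervals, and a formula for general nonsmooth sets remains open.

The threshold is also a guarantee for all convex $F$ at once. A particular objective may stay convex at a lower level, so thresholds for narrower classes, such as expected utilities, deserve study.

Finally, Theorem 5.1 relies on the linearity of the portfolio loss and on the absence of support constraints. It would be useful to know which support constraints preserve convexity at some level below $1$.

## References

Anthropelos, M., & Schneider, P. (2024). Optimal investment and equilibrium pricing under ambiguity. *Review of Finance*, 28.

Beissner, P., & Werner, J. (2023). Optimal allocations with α-MaxMin utilities, Choquet expected utilities, and prospect theory. *Theoretical Economics*, 18, 993–1022.

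Ben-Tal, A., El Ghaoui, L., & Nemirovski, A. (2009). *Robust optimization*. Princeton University Press.

Bertsimas, D., & Copenhaver, M. S. (2018). Characterization of the equivalence of robustification and regularization in linear and matrix regression. *European Journal of Operational Research*, 270, 931–942.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85, 219–227.

Crespi, G. P., Kuroiwa, D., & Rocca, M. (2018). Robust optimization: Sensitivity to uncertainty in scalar and vector cases, with applications. *Operations Research Perspectives*, 5, 113–119.

El Ghaoui, L., & Lebret, H. (1997). Robust solutions to least-squares problems with uncertain data. *SIAM Journal on Matrix Analysis and Applications*, 18, 1035–1064.

Fliege, J., & Werner, R. (2014). Robust multiobjective optimization & applications in portfolio optimization. *European Journal of Operational Research*, 234, 422–433.

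Ghirardato, P., Maccheroni, F., & Marinacci, M. (2004). Differentiating ambiguity and ambiguity attitude. *Journal of Economic Theory*, 118, 133–173.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Hurwicz, L. (1951). Optimality criteria for decision making under ignorance. *Cowles Commission Discussion Paper, Statistics*, 370.

Jiang, N., & Xie, W. (2024). Distributionally favorable optimization: A framework for data-driven decision-making with endogenous outliers. *SIAM Journal on Optimization*, 34, 419–458.

Kuroiwa, D., & Lee, G. M. (2012). On robust multiobjective optimization. *Vietnam Journal of Mathematics*, 40, 305–317.

Pflug, G. Ch., Pichler, A., & Wozabal, D. (2012). The 1/N investment strategy is optimal under high model ambiguity. *Journal of Banking & Finance*, 36, 410–417.

Rocca, M. (2022). Sensitivity to uncertainty and scalarization in robust multiobjective optimization: An overview with application to mean-variance portfolio optimization. *Annals of Operations Research*, published online.

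Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Sahni, S. (1974). Computationally related problems. *SIAM Journal on Computing*, 3, 262–279.

Sawaragi, Y., Nakayama, H., & Tanino, T. (1985). *Theory of multiobjective optimization*. Academic Press.

Wu, Q., Li, J. Y.-M., & Mao, T. (2022). On generalization and regularization via Wasserstein distributionally robust optimization. arXiv preprint.
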